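\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Ackermann Hierarchy in Selective Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In selective prediction, a forecaster reads an arbitrary sequence of length $n$ and predicts a statistic of one future window of its own choice. The optimal squared loss for the mean is $\Theta(1/\log n)$, and Qiao and Valiant obtained comparable guarantees for broad classes of statistics. We show how far these guarantees extend to statistics that depend on the order of the data. For an autocorrelation whose lag is a prescribed function of the window length, the best possible loss is $(\log\log n)^{-\Theta(1)}$ in the worst case. For four-point correlations it is $(\log^* n)^{-\Theta(1)}$, and each further doubling of the number of points costs exactly one level of the inverse Ackermann hierarchy. The lower bounds come from explicit statistics and hold against adaptive forecasters. The upper bounds hold for all polynomials of the same degree whose coefficients are spread evenly over the window. Without a bound on the degree, prediction can be impossible: we construct an efficiently computable statistic of binary strings that is $1$-Lipschitz in normalized edit distance and forces a constant loss for every $n$.
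\end{abstract}

\section{Introduction}

A trader records every day whether a price rose or fell. At some point in the next $n$ days she must name a future period and forecast the fraction of rises in it. Drucker~\cite{Dru13} showed that she can achieve expected squared error $O(1/\log n)$ on every sequence of rises and falls, and Qiao and Valiant~\cite{QV19} showed that this is optimal. Suppose she is asked instead how often a day's move will agree with the move $h$ days later, where the lag $h$ is fixed in advance for each length of period. This too is an average, and a single day barely affects it. Is it as easy to forecast?

It is not. Error $\eps$ remains achievable, but the necessary horizon can be doubly exponential in a power of $1/\eps$. If the statistic compares four days at a time, the horizon becomes a tower of exponentials. If we assume only that each day has a small effect on the statistic, no horizon need suffice.

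We work in the model of~\cite{QV19} with binary data. A statistic is a family $f=(f_m)_{m\ge1}$ of functions $f_m:\{\pm1\}^m\to[-1,1]$. A sequence $x\in\{\pm1\}^n$ is fixed in advance and revealed one entry at a time. Exactly once, after seeing some prefix $x_1,\dots,x_t$ with $0\le t<n$, the forecaster announces a length $1\le m\le n-t$ and a number $\hat\alpha$. Its loss is $(\hat\alpha-f_m(x_{t+1},\dots,x_{t+m}))^2$. All its choices may be randomized and may depend on what it has seen. Let $\OPT_n(f)$ be the infimum over forecasters of the maximum over $x$ of the expected loss.

Some restriction on $f$ is needed, since $f_m(x)=x_1$ is unpredictable. Qiao and Valiant treat two classes: concatenation-concave families, and \emph{smooth} families, which are Lipschitz in earth mover's distance. On binary data, smoothness amounts to two conditions. The first is \emph{bounded differences}: changing one entry changes $f_m$ by $O(1/m)$. The second is invariance under permutations of the window. For independent data, the first condition alone makes $f_m$ concentrate. We ask what it guarantees for arbitrary data.

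\subsection{Overview of Results}

Write $g^{(R)}$ for the $R$-fold iterate of $g$. On the positive integers, define
\[
F_0(u)=u+1,\qquad F_d(u)=F_{d-1}^{(u)}(u),
\]
so that $F_1(u)=2u$ and $F_2(u)=u2^u$. For $n\ge2$, let
\[
\lambda_d(n)=\min\{R: F_d^{(R)}(1)>\log_2 n\}.
\]
The functions $\lambda_0,\lambda_1,\lambda_2,\lambda_3,\dots$ have orders $\log n$, $\log\log n$, $\log^*n$, $\log^{**}n$, and so on through the inverse Ackermann hierarchy.

\paragraph{Lower bounds for correlations.} Our hard statistics are empirical moments of a time series.

\begin{definition}
A family $f$ is a correlation of order $q$ if for each $m$ there is a set of lags $H_m\subseteq\{0,\dots,m-1\}$, with $0\in H_m$ and $|H_m|\le q$, such that
\[
f_m(x)=\frac1m\sum_{i=1}^{m-\max H_m}\ \prod_{h\in H_m}x_{i+h}.
\]
\end{definition}

Order one is the mean, and order two includes the autocorrelations.

\begin{theorem}\label{thm:lower}
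For every $d\ge1$ there are a correlation $f$ of order $2^d$ and a constant $c_d>0$ such that $\OPT_n(f)\ge c_d\,\lambda_d(n)^{-4}$ for all $n\ge2$.
\end{theorem}

\paragraph{Matching upper bounds.} Theorem~\ref{thm:lower} is optimal up to the exponent, even in a much larger class. Write the multilinear expansion of $f_m$ as $\sum_{S\subseteq[m]}\hat f_m(S)\prod_{i\in S}x_i$.

\begin{definition}
For $L\ge1$, a family $f$ is $(q,L)$-local if each $f_m$ has degree at most $q$ and $\sum_{S\ni i}|\hat f_m(S)|\le L/m$ for all $i\in[m]$.
\end{definition}

A correlation of order $q$ is $(q,q)$-local. More generally, take a random $[-1,1]$-valued test that reads $q$ positions non-adaptively, each position being read with probability at most $L/m$. Its expectation is $(q,2^{q/2}L)$-local. Every local family has bounded differences.

\begin{theorem}\label{thm:upper}
For every $d\ge0$ there are $C_d,\gamma_d>0$ such that every $(2^d,L)$-local family satisfies $\OPT_n(f)\le C_dL^2\lambda_d(n)^{-\gamma_d}$ for all $n\ge2$.
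\end{theorem}

The worst-case loss over correlations of each order is therefore as follows. The first column is due to~\cite{Dru13,QV19}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Order & $1$ & $2$ & $4$ & $8$ & $2^d$\\\hline
Loss & $\Theta(1/\log n)$ & $(\log\log n)^{-\Theta(1)}$ & $(\log^*n)^{-\Theta(1)}$ & $(\log^{**}n)^{-\Theta(1)}$ & $\lambda_d(n)^{-\Theta_d(1)}$\\\hline
\end{tabular}
\end{center}

\paragraph{An unpredictable Lipschitz statistic.} For strings of length $m$, let $\ED(x,y)=m-\LCS(x,y)$, where $\LCS$ is the length of a longest common subsequence. This metric is half the insertion--deletion distance. It is at most the Hamming distance, so the Lipschitz condition below is stronger than bounded differences.

\begin{theorem}\label{thm:impossible}
There are a polynomial-time computable family $f$ and an absolute constant $c>0$ such that $|f_m(x)-f_m(y)|\le\ED(x,y)/m$ for all $m,x,y$, and $\OPT_n(f)\ge c$ for all $n$.
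\end{theorem}

Thus the theorem of~\cite{QV19} on smooth families does not survive the removal of permutation invariance, at any rate of convergence.

\paragraph{What remains open.} We do not determine the exponents in the table. For an order strictly between two powers of two, our theorems only place the loss between adjacent levels. The forecaster in Theorem~\ref{thm:upper} comes from the minimax theorem, and we do not know an efficient one. The constant in Theorem~\ref{thm:impossible} is very small, and we have not tried to optimize it.

\subsection{Related Work}

The closest work is~\cite{QV19}. To our knowledge, its $\Omega(1/\log n)$ bound was the strongest lower bound for a real-valued statistic with bounded differences. Our lower bounds follow its plan of attaching randomness to a tree of time intervals so that every window has large variance given the past. There the scales share one bounded budget of variance. Here coding allows very many scales to have large variance at once.

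Later work studies selective learning~\cite{QV21}, general sampling schemes~\cite{CVV20}, restricted stopping times~\cite{LQ25} and bandit feedback~\cite{BCC26}. In particular,~\cite{QV21} gives a class of VC dimension one that cannot be selectively learned. That result concerns choosing a model; the loss of the best model is still predictable by~\cite{QV19}.

Several ingredients come from other areas. The lexicographic countdown in Lemma~\ref{lem:labels} is the standard construction of long controlled bad sequences for Dickson's lemma; see~\cite[Section~6]{FFSS11}. Recovering a coefficient from a product over a subcube is Reed's decoding rule~\cite{Ree54}. Locality is modeled on the smooth decoders of Katz and Trevisan~\cite{KT00}, and Lemma~\ref{lem:two} adapts the quantum entropy argument behind the lower bound for two-query locally decodable codes~\cite{Nay99,KdW04}. Lemma~\ref{lem:factor} is a finite form of the classical proof that a stationary process with trivial remote past is mixing of all orders. Nested energy increments are familiar from strong regularity lemmas~\cite{AFKS00}.

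Theorem~\ref{thm:impossible} uses concatenated Reed--Solomon codes with indexed symbols, as in~\cite{SZ99}. Its innermost words oscillate at separated frequencies, as in~\cite{Fel76,BGH17}. Protecting new information at all time scales is also the purpose of tree codes~\cite{Sch96}. Our statistic, however, sees neither the past nor the position of the window.

\section{Lower Bounds for Correlations}

Both of our lower bounds use the following observation from~\cite{QV19}. Suppose that a random sequence satisfies
\begin{equation}\label{eq:variance}
\Var\bigl[f_m(x_{t+1},\dots,x_{t+m})\mid x_1,\dots,x_t\bigr]\ge c
\end{equation}
almost surely, whenever $t+m\le n$. Then $\OPT_n(f)\ge c$. Indeed, once the forecaster's coins are fixed, the prefix determines both its decision to use a given window and its forecast.

Fix $d\ge1$, and put $q=2^d$, $B=6d$ and $N=B^d$. We first build a sequence, called a \emph{track}, that is hard to predict at the scales $N^j$ for all $u\le j<F_d(u)$. We then interleave tracks to cover every scale.

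\subsection{One Track Covers Many Scales}

Each scale receives a set of $d$ digit positions, which will serve as its address.

\begin{lemma}\label{lem:labels}
For every $u\ge1$ there are $d$-element sets $T_j\subseteq\{0,\dots,dj-1\}$, for $u\le j<F_d(u)$, such that whenever $j\ne k$, the set $T_j\setminus T_k$ has an element smaller than $dk$.
\end{lemma}

\begin{proof}
We first find vectors $\ell(j)\in\{0,\dots,j-1\}^d$, for $u\le j<F_d(u)$, that strictly decrease in lexicographic order. Use induction on the dimension. In dimension zero there is only the index $j=u$. In dimension $d$, let $u_i=F_{d-1}^{(i)}(u)$. For $0\le i<u$ and $u_i\le j<u_{i+1}$, take the first coordinate to be $u-1-i$, and take the rest from the $(d-1)$-dimensional sequence that starts at $u_i$. This covers all indices below $u_u=F_d(u)$.

Set $T_j=\{d\,\ell_e(j)+e-1:e\in[d]\}$. Given $j\ne k$, let $e$ be the first coordinate where $\ell(j)$ and $\ell(k)$ differ. Then $d\,\ell_e(j)+e-1\in T_j\setminus T_k$. If $j<k$ then $\ell_e(j)<j<k$, and if $j>k$ then $\ell_e(j)<\ell_e(k)<k$. In both cases this element is smaller than $dk$.
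\end{proof}

Let $z[0],z[1],\dots$ be the base-$B$ digits of an integer $z\ge0$. Draw independent uniform signs $\xi_{k,g}$ for $k\ge1$ and $g\ge0$. The track that starts at scale $u$ is
\begin{equation}\label{eq:track}
y(z)=\prod_{u\le k<F_d(u)}\bigl(\xi_{k,\lfloor z/N^k\rfloor}\bigr)^{\pi_k(z)},\qquad\text{where }\pi_k(z)=\prod_{i\in T_k}z[i].
\end{equation}
The sign $\xi_{j,g}$ affects $y$ only on the block $[gN^j,(g+1)N^j)$. It can be read from $q$ entries of that block. Let
\[
A_j=\Bigl\{\sum_{i\in I}B^i: I\subseteq T_j\Bigr\},
\]
a set of $q$ integers in $[0,N^j)$. Call $z$ \emph{$j$-good} if $z[i]\ne B-1$ for all $i\in T_j$. In each block of length $N^j$, at most a fraction $d/B=1/6$ of the integers are not $j$-good.

\begin{lemma}\label{lem:decode}
If $u\le j<F_d(u)$ and $z$ is $j$-good, then $\prod_{h\in A_j}y(z+h)=\xi_{j,\lfloor z/N^j\rfloor}$.
\end{lemma}

\begin{proof}
Adding $h\in A_j$ to $z$ increments some digits in $T_j$, with no carries. Factor $k$ in~\eqref{eq:track} depends only on the digits in $T_k$ and those in positions $dk$ and higher. If $k\ne j$, it ignores some digit in $T_j$ by Lemma~\ref{lem:labels}, so its $q$ occurrences cancel in pairs. Factor $j$ has the same base at all $q$ points. Its exponents add up to $\prod_{i\in T_j}(2z[i]+1)$, which is odd.
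\end{proof}

\subsection{Interleaving the Tracks}

For $r\ge1$, let $y_r$ be the track that starts at scale $F_d^{(r-1)}(1)$. Each scale $j\ge1$ belongs to exactly one track, denoted $r(j)$. Put $M_r=2\cdot4^{\lfloor\log_2r\rfloor}\le2r^2$. Since $\sum_r1/M_r=1$, there is a binary prefix code with word lengths $\log_2M_r$. Reading its words as low-order bits gives pairwise disjoint residue classes $c_r\bmod M_r$, with $1\le c_r\le M_r$.

\paragraph{The sequence.} Set $\bar x_{c_r+M_rz}=y_r(z)$ for all $r\ge1$ and $z\ge0$, and set any remaining entries of $\bar x$ to $1$. Obtain $x$ by flipping each entry of $\bar x$ independently with probability $1/4$.

\paragraph{The statistic.} Let $s_j=M_{r(j)}N^j$, so that $s_j<s_{j+1}\le4Ns_j$. For $m<3s_1$, let $H_m=\{0\}$. Otherwise take the largest $j$ with $3s_j\le m$, and let $H_m=\{M_{r(j)}h:h\in A_j\}$. Neither the statistic nor the sequence depends on $n$.

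\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We verify~\eqref{eq:variance}. If $m<3s_1=6N$, then $f_m$ is the mean, and the flips in the window alone give it conditional variance at least $3/(4m)\ge1/(8N)$.

Otherwise let $j$ be as above and $r=r(j)$. We have $F_d^{(r-1)}(1)\le j\le\log_2n$, and hence $r\le\lambda_d(n)$. Let $g=\lceil t/s_j\rceil$ and $\xi=\xi_{j,g}$. This sign affects only times in $(gs_j,(g+1)s_j]\subseteq(t,t+2s_j]$. Since $\max H_m<s_j$, each of these times starts a term of the sum
\[
\Gamma=m\,f_m(\bar x_{t+1},\dots,\bar x_{t+m}).
\]

Fix all other signs and change $\xi$ from $-1$ to $+1$. All lags are multiples of $M_r$, so a term that starts outside track $r$ stays outside it and does not change. A term that starts at $c_r+M_rz$ can change only if $\lfloor z/N^j\rfloor\in\{g-1,g\}$. By Lemma~\ref{lem:decode}, the terms with $j$-good $z$ in block $g$ increase by $2$, and those with $j$-good $z$ in block $g-1$ do not change. At most $N^j/3$ other terms remain, and each decreases by at most $2$. So $\Gamma$ increases by at least $2(5/6-1/3)N^j=N^j$.

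Let $\G$ be generated by the signs other than $\xi$ and the flips up to time $t$. It determines the prefix and is independent of $\xi$. Each term involves $q$ distinct entries, so the conditional expectation of the statistic given $\G$ and $\xi$ is $2^{-q}\Gamma/m$. Using $m<3s_{j+1}\le12Ns_j$, we obtain
\[
\Var\bigl[f_m(x_{t+1},\dots,x_{t+m})\mid\G\bigr]\ge\Bigl(\frac{2^{-q}N^j}{2m}\Bigr)^2\ge\Bigl(\frac{2^{-q}}{24NM_r}\Bigr)^2\ge\frac{4^{-q}}{(48N)^2\lambda_d(n)^4}.
\]
By the law of total variance, the same bound holds given only the prefix.
\end{proof}

\section{Matching Upper Bounds}

By the minimax theorem, it will be enough to find a window length at which the statistic of a given stationary process is nearly determined by the past. We do so by finding a range of time scales on which little is learned about any product of at most $q$ entries. The main step passes from products of $p$ entries to products of $2p+1$ entries at the cost of one level of iteration.

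Throughout this section $q=2^d$, and all constants may depend on $q$. Let $(X_t)_{t\in\mathbb Z}$ be a stationary $\pm1$-valued process. Write $\F_t=\sigma(X_s:s\le t)$, $P_t=\E[\,\cdot\mid\F_t]$ and $\chi_S=\prod_{i\in S}X_i$. The norm $\|\cdot\|$ is the $L^2$ norm. For $u\le v$, the operator $P_v-P_u$ is an orthogonal projection, and $\|(P_v-P_u)Y\|$ can only grow when $[u,v]$ is enlarged.

\subsection{Stable Ranges of Scales}

Let $a\ge1$ be an integer. Split a finite set $S\subset\mathbb Z$ wherever consecutive elements differ by at least $a$. We call the parts the \emph{$a$-clusters} of $S$, and we call $S$ \emph{$a$-connected} if there is exactly one. An $a$-connected set with at most $k$ elements has diameter at most $(k-1)(a-1)$. There are at most $a^{k-1}$ such sets with a given minimum.

\begin{definition}
For integers $1\le a\le b$ and a nonempty finite set $S$, let
\[
\delta_S(a,b)=\|(P_{\min S-a}-P_{\min S-b})\chi_S\|.
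\]
The range $[a,b]$ is $(p,\eta)$-stable if $\delta_S(a,b)\le\eta$ for every $a$-connected $S$ with $|S|\le p$.
\end{definition}

By stationarity, translating $S$ does not change $\delta_S$. Every range is vacuously $(0,\eta)$-stable. On a stable range, distinct clusters are almost conditionally independent.

\begin{lemma}\label{lem:factor}
Let $[a,b]$ be $(p,\eta)$-stable, let $u\le v$, and let $S\subseteq[v+a,u+b]$ have $a$-clusters $C_1<\dots<C_k$, each of size at most $p$. Then $\|P_v\chi_S-\prod_{i=1}^kP_u\chi_{C_i}\|\le k\eta$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Otherwise let $t=\min C_k-a\ge v$. The variable $\chi_{S\setminus C_k}$ is $\F_t$-measurable, so $P_v\chi_S=P_v[\chi_{S\setminus C_k}P_t\chi_{C_k}]$. Since $\min C_k-b\le u\le t$, stability gives $\|P_t\chi_{C_k}-P_u\chi_{C_k}\|\le\eta$. Thus $P_v\chi_S$ is within $\eta$ of $(P_v\chi_{S\setminus C_k})(P_u\chi_{C_k})$. All factors are bounded by one, and induction on $k$ finishes the proof.
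\end{proof}

\begin{lemma}\label{lem:predict}
If $f$ is $(q,L)$-local and $[a,m]$ is $(q,\eta)$-stable, then
\[
\E\Var[f_m(X_1,\dots,X_m)\mid\F_0]\le4L^2(q\eta+a/m).
\]
\end{lemma}

\begin{proof}
The left side is
\[
\sum_{S,T\ne\emptyset}\hat f_m(S)\hat f_m(T)\,\E\bigl[P_0(\chi_S\chi_T)-(P_0\chi_S)(P_0\chi_T)\bigr],
\]
and $\sum_{S\ne\emptyset}|\hat f_m(S)|\le L$. Suppose that $S,T\subseteq[a,m]$ are at distance at least $a$ from each other. The clusters of $S\cup T$ are then those of $S$ and those of $T$. Applying Lemma~\ref{lem:factor} with $u=v=0$ to $S$, $T$ and $S\cup T$ bounds the expectation by $4q\eta$ in absolute value.

For the remaining pairs, bound the expectation by one and sum the weights $|\hat f_m(S)\hat f_m(T)|$. Pairs in which a set meets $[1,a)$ have total weight at most $2aL^2/m$. Pairs at distance less than $a$ have total weight at most $2am(L/m)^2$.
\end{proof}

\subsection{Doubling the Degree}

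Given a $(p,\eta)$-stable range $[a,b]$, call an $a$-cluster \emph{large} if it has more than $p$ elements. The next lemma shows that sets with at most one large cluster can be unstable on only a few separated ranges. The bound does not depend on the diameters of these sets. In the proof we align two such sets so that their large clusters cancel.

\begin{lemma}\label{lem:one}
Let $0<\theta\le1$, and let $[a,b]$ be $(p,\eta)$-stable with $\eta=\theta^4/(8q)$. Let $[a_r,b_r]$, $r\in[R]$, be ranges with $a_1\ge a$, $a_{r+1}\ge3qb_r$ and $b\ge3qb_R$. Suppose that for each $r$ some set $S_r$ has size at most $q$, diameter at most $qa_r$, at most one large $a$-cluster, and $\delta_{S_r}(a_r,b_r)>\theta$. Then
\[
R\le12q\,(4q^2a^q)^q\,\theta^{-4}.
\]
\end{lemma}

\begin{proof}
Translate each $S_r$ so that it contains $0$, with $0$ in the large cluster if there is one.

\emph{Step 1: making the clusters compatible.} Call an $a$-connected set of size at most $q$ a pattern. Two distinct patterns \emph{conflict} if their distance is less than $a$. Their minima then differ by at most $q(a-1)$, so a pattern conflicts with at most $\Delta=2qa^q$ others. Mark patterns independently with probability $\mu=1/(2q\Delta)$. Keep the index $r$ if all clusters of $S_r$ are marked and no pattern that conflicts with one of them is marked. The clusters of $S_r$ do not conflict with each other, so $r$ is kept with probability at least $\mu^q/2$. Hence there is a set $I\subseteq[R]$ with $|I|\ge R\mu^q/2$ such that any two clusters of sets indexed by $I$ are equal or at distance at least $a$. In particular, the clusters that contain $0$ all coincide.

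\emph{Step 2: a sum with large mean.} Put $u_r=\min S_r-b_r$ and $v_r=\min S_r-a_r$. We have $u_r\ge-2qb_r$ and $v_r\le-a_r$. The hypotheses therefore give
\begin{equation}\label{eq:order}
v_{r+1}+a\le u_r,\qquad v_r+a\le\min S_r\le0,\qquad \max S_s\le qb_R\le u_r+b
\end{equation}
for all indices in range. Define
\[
D_r=(P_{v_r}-P_{u_r})\chi_{S_r},\qquad Z=\sum_{r\in I}D_r\chi_{S_r}.
\]
Then $|D_r|\le2$, $\|D_r\|\le1$ and $P_{u_r}D_r=0$. Also $\E Z=\sum_{r\in I}\|D_r\|^2\ge|I|\theta^2$.

\emph{Step 3: its second moment.} Each term $\E[D_rD_s\chi_{S_r}\chi_{S_s}]$ of $\E Z^2$ is at most one. Call a pair $r<s$ exceptional if $S_s$ meets the open interval $(u_r,v_r+a)$. These intervals are disjoint by~\eqref{eq:order}, so at most $q|I|$ pairs in $I$ are exceptional.

Take any other pair $r<s$ in $I$. Split $S_s$ into $S^-\subset(-\infty,u_r]$ and $S^+\subset[v_r+a,\infty)$. Both parts are unions of clusters, and $0\in S^+$. Let $U=S_r\mathbin{\triangle}S^+$, so that $\chi_{S_r}\chi_{S_s}=\chi_{S^-}\chi_U$. By Step~1, the clusters of $U$ are those that belong to exactly one of $S_r$ and $S^+$. There are at most $2q$ of them. None contains $0$, so none is large. By~\eqref{eq:order} we have $U\subseteq[v_r+a,u_r+b]$. Lemma~\ref{lem:factor} now gives a bounded $\F_{u_r}$-measurable $Y$ with $\|P_{v_r}\chi_U-Y\|\le2q\eta$.

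The variable $D_s\chi_{S^-}$ is $\F_{u_r}$-measurable, so $\E[D_rD_s\chi_{S^-}Y]=0$. As $D_r$ is $\F_{v_r}$-measurable,
\[
\bigl|\E[D_rD_s\chi_{S^-}\chi_U]\bigr|=\bigl|\E[D_rD_s\chi_{S^-}(P_{v_r}\chi_U-Y)]\bigr|\le4q\eta=\theta^4/2.
\]
Altogether,
\[
|I|^2\theta^4\le\E Z^2\le(2q+1)|I|+|I|^2\theta^4/2.
\]
Thus $|I|\le6q\theta^{-4}$, and the lemma follows from $R\le2\mu^{-q}|I|$.
\end{proof}

\begin{lemma}\label{lem:double}
There is a constant $\kappa_0$ with the following property. Let $2p+1\le q$ and $0<\theta\le1/(8q)$. Let $G$ be an integer-valued function with $G(z)\ge z$, and put $\tilde G=3qG$. Suppose that $[a,b]$ is $(p,\theta^5)$-stable and $b\ge\tilde G^{(K)}(a)$, where $K=\lceil(a/\theta)^{\kappa_0}\rceil$. Then there is $a'\ge a$ with $G(a')\le b$ such that
\[
\delta_S(a',G(a'))\le\theta
\]
for every $a'$-connected $S$ that has size at most $q$ and at most one large $a$-cluster. In particular, $[a',G(a')]$ is $(2p+1,\theta)$-stable.
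\end{lemma}

\begin{proof}
Choose $\kappa_0$ so that $K$ exceeds the bound in Lemma~\ref{lem:one}, and note that $\theta^5\le\theta^4/(8q)$. For $r\in[K]$, let $a_r=\tilde G^{(r-1)}(a)$ and $b_r=G(a_r)$. If every choice $a'=a_r$ failed, the offending sets would contradict that lemma. For the last assertion, a set with two large clusters has at least $2p+2$ elements.
\end{proof}

\subsection{Two Large Clusters}

Starting from $p=0$, Lemma~\ref{lem:double} reaches $p=q/2-1$ in $d-1$ steps. To go from there to $q$, we must also handle sets made of two large clusters. Treating each possible distance between the clusters separately would cost an additional level of the hierarchy. The next lemma pays only for the logarithm of the number of distances.

A density matrix is a positive semidefinite matrix $\rho$ of trace one. In dimension $k$, its entropy $\mathsf S(\rho)=-\tr\rho\ln\rho$ lies in $[0,\ln k]$. We use the quantum Pinsker inequality~\cite{HOT81}: for density matrices $\rho$ and $\sigma$,
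\[
\tr\rho(\ln\rho-\ln\sigma)\ge\tfrac12\|\rho-\sigma\|_{\tr}^2,
\]
where $\|\cdot\|_{\tr}$ is the sum of the singular values. For a martingale $(\rho_t)$ of density matrices and $u\le v$, taking expectations gives
\begin{equation}\label{eq:pinsker}
\E\,\mathsf S(\rho_u)-\E\,\mathsf S(\rho_v)\ge\tfrac12\bigl(\E\|\rho_v-\rho_u\|_{\tr}\bigr)^2.
\end{equation}
(For singular matrices, mix in a small multiple of the identity and pass to the limit.)

\begin{lemma}\label{lem:two}
Let $C,C'$ be finite sets with minimum $0$, and let $H\ge1$ be an integer. For $r\in[R]$, let $S_r=C\cup(C'+h_r)$ with $\max C<h_r\le H$. Suppose that the ranges $[a_r,b_r]$ satisfy $a_{r+1}\ge b_r+H$ and $\delta_{S_r}(a_r,b_r)>\theta$. Then $R\le72\,\theta^{-4}\ln(3H)$.
\end{lemma}

\begin{proof}
Let $V\in\{\pm1\}^{3H}$ list the variables $\chi_{C+i}$ for $0\le i<H$ and $\chi_{C'+i}$ for $0\le i<2H$. Then $\rho_t=P_t[VV^\top]/(3H)$ is a martingale of density matrices. Put $u_r=-b_r$ and $v_r=H-a_r$, so that $v_{r+1}\le u_r$.

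For $0\le i<H$, the interval $[u_r,v_r]$ contains $[i-b_r,i-a_r]$. By stationarity, the variable $D_{r,i}=(P_{v_r}-P_{u_r})\chi_{S_r+i}$ has norm greater than $\theta$. It is bounded by $2$, so $\E|D_{r,i}|\ge\theta^2/2$. For fixed $r$, the $H$ numbers $D_{r,i}/(3H)$ are entries of $\rho_{v_r}-\rho_{u_r}$ in distinct rows and distinct columns. The trace norm is at least the sum of their absolute values, as one sees by pairing with a signed partial permutation matrix. Hence $\E\|\rho_{v_r}-\rho_{u_r}\|_{\tr}\ge\theta^2/6$.

By~\eqref{eq:pinsker}, the expected entropy is nonincreasing in time and drops by at least $\theta^4/72$ on each of $R$ nonoverlapping intervals. Its total drop is at most $\ln(3H)$.
\end{proof}

\begin{lemma}\label{lem:last}
There is a constant $\kappa_1$ with the following property. Let $q=2p+2$, and let $w\ge8q$ be an integer. If $[a,b]$ is $(p,w^{-10})$-stable and $b\ge2^{2^{(aw)^{\kappa_1}}}$, then some range $[a'',wa'']$ with $wa''\le b$ is $(q,1/w)$-stable.
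\end{lemma}

\begin{proof}
Define
\[
R(z)=1+\lfloor72a^qw^4\ln(3qz)\rfloor,\qquad G(z)=(2w)^{R(z)}qz.
\]
We apply Lemma~\ref{lem:double} with $\theta=w^{-2}$, so that $K=(aw)^{O(1)}$. One application of $\tilde G$ multiplies $\ln(3qz)$ by at most $(aw)^{O(1)}$. Thus $\ln\tilde G^{(K)}(a)\le2^{(aw)^{O(1)}}$, and the hypothesis on $b$ holds for a large enough $\kappa_1$. Let $a'$ be the resulting scale. The range $[a',G(a')]$ is $(q-1,w^{-2})$-stable.

Put $H=qa'$. For $r\in[R(a')]$, let $a_r=(2w)^{r-1}H$ and $b_r=wa_r$. Then
\[
a_r\ge a',\qquad b_r+qa_r\le G(a'),\qquad a_{r+1}\ge b_r+H.
\]
Suppose that $[a_r,b_r]$ is not $(q,1/w)$-stable, and let $S$ witness this. We determine the shape of $S$.

Let $u=\min S-b_r$ and $v=\min S-a_r$. The diameter of $S$ is at most $qa_r$, so $S\subseteq[v+a',u+G(a')]$. If all $a'$-clusters of $S$ had size at most $q-1$, Lemma~\ref{lem:factor} would put $P_v\chi_S$ within $qw^{-2}\le1/w$ of an $\F_u$-measurable variable. The closest such variable is $P_u\chi_S$, so this contradicts $\delta_S(a_r,b_r)>1/w$. Therefore $S$ is $a'$-connected, and its diameter is at most $H$.

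Since $\delta_S(a',G(a'))\ge\delta_S(a_r,b_r)>w^{-2}$, the choice of $a'$ forces $S$ to have two large $a$-clusters. Each has exactly $p+1$ elements. Up to translation, $S=C\cup(C'+h)$ with $\min C=\min C'=0$ and $\max C<h\le H$. There are at most $a^{2p}\le a^q$ choices of $(C,C')$. By Lemma~\ref{lem:two}, each occurs for at most $72w^4\ln(3H)$ indices $r$. This accounts for fewer than $R(a')$ indices, so some $[a_r,b_r]$ is stable.
\end{proof}

\subsection{From Stability to Prediction}

\begin{lemma}\label{lem:exists}
There is an integer constant $\kappa_2$ such that for each integer $w\ge8q$ there is $M$ with the following two properties. Every stationary process has a $(q,1/w)$-stable range $[a,wa]$ with $wa\le M$, and
\begin{equation}\label{eq:growth}
\log_2(wM)\le F_d^{(w^{\kappa_2})}(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa$ be a sufficiently large integer constant. For $d=0$, Lemma~\ref{lem:double} with $p=0$, $a=1$, $\theta=1/w$ and $G(z)=wz$ allows $M=(3w)^{w^\kappa}$.

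For $d\ge1$ and $1\le k\le d$, put $p_k=2^{d-k}-1$ and $\theta_k=w^{-2\cdot5^k}$. Define
\[
\Phi_1(a)=2^{2^{(aw)^\kappa}},\qquad\Phi_{k+1}(a)=(3q\Phi_k)^{((aw)^\kappa)}(a).
\]
We claim that whenever $[a,\Phi_k(a)]$ is $(p_k,\theta_k)$-stable, some range $[a'',wa'']$ with $wa''\le\Phi_k(a)$ is $(q,1/w)$-stable. The case $k=1$ is Lemma~\ref{lem:last}. To pass from $k$ to $k+1$, apply Lemma~\ref{lem:double} with $G=\Phi_k$ and $\theta=\theta_k$. Since $2p_{k+1}+1=p_k$ and $\theta_{k+1}=\theta_k^5$, it gives a $(p_k,\theta_k)$-stable range $[a',\Phi_k(a')]$ with $\Phi_k(a')\le\Phi_{k+1}(a)$. The claim for $k$ then applies.

As $p_d=0$, the hypothesis for $k=d$ always holds, and we may take $M=\Phi_d(1)$. The estimate~\eqref{eq:growth} is checked in Appendix~\ref{app:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $w$ be the largest integer with $w^{\kappa_2}<\lambda_d(n)$. If $w<8q$, then $\lambda_d(n)$ is bounded and predicting $0$ suffices. Otherwise~\eqref{eq:growth} gives $M\le n/w$.

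There are finitely many input sequences, and mixtures of forecasters are forecasters. By the minimax theorem, it suffices to give a forecaster for each known distribution $\mathcal D$ on $\{\pm1\}^n$. Draw $x\sim\mathcal D$ and extend it in both directions by independent samples from $\mathcal D$. Draw $t$ uniformly from $\{0,\dots,n-1\}$, and index the resulting sequence $X$ so that $X_1=x_{t+1}$. This process is stationary. Lemmas~\ref{lem:predict} and~\ref{lem:exists} give a length $m\le M$, depending only on $\mathcal D$, with
\[
\E\Var[f_m(X_1,\dots,X_m)\mid\F_0]\le4L^2(q+1)/w.
\]
The forecaster draws $t$, observes $x_1,\dots,x_t$, and generates the earlier samples itself. If $t+m\le n$, it predicts $P_0f_m(X_1,\dots,X_m)$ for the next $m$ entries. Otherwise, which has probability at most $1/w$, it predicts $0$ for a window of length one. Its expected loss is at most $(4L^2(q+1)+1)/w=O(L^2\lambda_d(n)^{-1/\kappa_2})$.
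\end{proof}

\begin{remark}
The forecasters in this proof choose the window before seeing any data, and that class is closed under mixtures. So Theorem~\ref{thm:upper} holds with non-adaptive windows, while Theorem~\ref{thm:lower} allows adaptive ones.
\end{remark}

\section{Bounded Differences Do Not Suffice}

The bound in Theorem~\ref{thm:lower} decays because different tracks occupy different positions. To prove Theorem~\ref{thm:impossible}, we let every position carry information about every scale. We concatenate infinitely many codes, with summable losses in distance.

\subsection{A Hierarchy of Words}

For $r\ge1$, let $N_r=2^{r+10}$. Let $\K_r$ be the field with $N_r$ elements, enumerated as $0,\dots,N_r-1$ starting with zero. A \emph{name} of level $r\ge0$ is an element of
\[
\Sigma_r=\K_{r+1}\times\K_{r+1}\times\{\pm1\}^{r+11}.
\]
We call its third component the \emph{payload}. For $r\ge1$ we have $|\Sigma_r|=N_{r+1}^3\le N_r^4$. By packing the bits of a name into four coefficients, we assign to the names $\sigma\in\Sigma_r$ distinct polynomials $p_\sigma$ over $\K_r$, each of degree at most four and with $p_\sigma(0)=0$.

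Words of level $r$ have length $W_r$, where $W_0=16^{|\Sigma_0|+2}$ and $W_r=N_rW_{r-1}$. Enumerate $\Sigma_0$ as $1,\dots,|\Sigma_0|$. The level-$0$ word named $k$ consists of alternating runs of $+1$ and $-1$, each of length $16^k$. For $r\ge1$, a level-$r$ word named $\sigma$ is any concatenation of $N_r$ words of level $r-1$ whose names are, in order,
\[
(i,p_\sigma(i),\tau_i),\qquad i=0,\dots,N_r-1.
\]
The payloads $\tau_i$ are arbitrary. Write $W_r=2^{h_r}$, and index the coordinates of a level-$r$ payload by the integers $h_r\le j<h_{r+1}$.

Put $\beta_0=1/256$ and $\beta_r=5/N_r$ for $r\ge1$. Put $\alpha_0=0.36$ and $\alpha_{r+1}=\alpha_r+\beta_r$. Since $\sum_r\beta_r=9/1024$, every $\alpha_r$ is less than $0.37$. Substrings below are contiguous.

\begin{lemma}\label{lem:lcs}
The following hold for every $r\ge0$.
\begin{enumerate}
\item[(a)] If $u,v$ are substrings of two level-$r$ words with different names, then
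\[\LCS(u,v)\le\alpha_r(|u|+|v|)+\beta_rW_r.\]
\item[(b)] Let $u,v$ be substrings of two concatenations of level-$r$ words. If at most $e$ pairs of words, one from each concatenation, share a name, then
\[\LCS(u,v)\le\alpha_{r+1}(|u|+|v|)+(e+1)W_r.\]
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (a) for $r=0$. Say that $u$ comes from a word with run length $A$ and $v$ from one with run length $A'\ge16A$. Cut a common subsequence according to the runs of $v$. This gives at most $|v|/A'+2$ constant pieces, which span disjoint substrings of $u$. A substring of $u$ of length $l$ contains at most $(l+A)/2$ copies of either symbol. Hence $\LCS(u,v)\le|u|/2+|v|/32+A$. Add two thirds of this inequality to one third of $\LCS(u,v)\le|v|$. Since $1/3+1/48<\alpha_0$ and $A\le\beta_0W_0$, we obtain (a).

Next, (a) implies (b) at the same level. Cut a common subsequence whenever it enters a new word in either string. There are at most $(|u|+|v|)/W_r+3$ pieces. They belong to distinct pairs of words and span disjoint substrings of $u$ and of $v$. At most $e$ pieces belong to pairs that share a name, and each of these has length at most $W_r$. Apply (a) to the others and sum, using $3\beta_r\le1$.

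Finally, (b) at level $r$ implies (a) at level $r+1$. Take words named $\sigma\ne\sigma'$. Two of their constituents can share a name only if they have the same index $i$ and $p_\sigma(i)=p_{\sigma'}(i)$. There are at most four such indices. Apply (b) with $e=4$ and note that $5W_r=\beta_{r+1}W_{r+1}$.
\end{proof}

\subsection{The Statistic and the Hard Sequence}

\paragraph{The statistic.} For $m<100W_0$, let $f_m$ be the fraction of entries equal to $+1$. This is the normalized edit distance to the all-$(-1)$ string. For $m\ge100W_0$, choose $j$ and $r$ with
\[
m/200<2^j\le m/100,\qquad h_r\le j<h_{r+1}.
\]
Let $Z_m^+$ be the set of length-$m$ substrings of concatenations of level-$r$ words whose payloads all have coordinate $j$ equal to $+1$. Define $Z_m^-$ in the same way with $-1$, and set
\[
f_m(x)=\frac1m\min_{z\in Z_m^+}\ED(x,z).
\]
The Lipschitz condition follows from the triangle inequality. For $u\in Z_m^+$ and $v\in Z_m^-$, Lemma~\ref{lem:lcs}(b) with $e=0$ gives
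\begin{equation}\label{eq:far}
\ED(u,v)\ge m-0.74m-W_r\ge m/4.
\end{equation}

The strings in $Z_m^+$ are the length-$m$ outputs of a nondeterministic automaton. Its state records the names of the current words at levels $0,\dots,r$ and the position in the current level-$0$ word. There are at most $W_0\prod_{i=1}^{r+1}N_i^3\le W_{r+1}^3=m^{O(1)}$ states. Dynamic programming over the state, the output length and the position in $x$ therefore computes $\max_{z\in Z_m^+}\LCS(x,z)$, and hence $f_m(x)$, in polynomial time.

\paragraph{The sequence.} Give each dyadic interval $(g2^j,(g+1)2^j]$, with $g,j\ge0$, an independent uniform sign. Call a dyadic interval of length $W_r$ a level-$r$ block. Name it $(i,p_\sigma(i),\tau)$, where $i$ is its index within the enclosing level-$(r+1)$ block, $\sigma$ is the name of that block, and $\tau_j$ is the sign of the enclosing dyadic interval of length $2^j$. This recursion terminates: every block has an ancestor of index $0$, and the name of that ancestor does not depend on its parent because $p_\sigma(0)=0$.

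Fill each level-$0$ block with the word that bears its name, obtaining an infinite sequence $\bar x$. Every level-$r$ block then holds a level-$r$ word with the name of the block. Each entry $\bar x_t$ depends only on signs of intervals that contain $t$. Obtain $x$ by flipping each entry of $\bar x$ independently with probability $1/100$.

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
We verify~\eqref{eq:variance} for all $t$ and $m$. If $m<100W_0$, the flips in the window give conditional variance at least $0.0099/(100W_0)$.

Otherwise let $j$ be as in the definition of $f_m$. At most $200$ dyadic intervals of length $2^j$ have their first element in the window. Their signs are independent of the prefix. Let $E^+$ be the event that all these signs are $+1$ and at most $m/50$ entries of the window are flipped. Define $E^-$ in the same way with $-1$. By independence and Markov's inequality, each event has probability at least $2^{-201}$ given the prefix.

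At most one other dyadic interval of length $2^j$ meets the window, and changing its sign alters at most $2^j\le m/100$ entries of $\bar x$. So on $E^\pm$, the window of $x$ is within Hamming distance $0.03m$ of a string in $Z_m^\pm$. The statistic is thus at most $0.03$ on $E^+$, and by~\eqref{eq:far} it is at least $0.22$ on $E^-$. Any number differs from the statistic by at least $0.095$ throughout one of these two events. The conditional variance is therefore at least $2^{-201}(0.095)^2$.
\end{proof}

\begin{thebibliography}{AFKS00}
\bibitem[AFKS00]{AFKS00} N.~Alon, E.~Fischer, M.~Krivelevich and M.~Szegedy. Efficient testing of large graphs. \emph{Combinatorica}, 20, 2000.
\bibitem[BCC26]{BCC26} N.~Brukhim, N.~Cesa-Bianchi and C.~Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.
\bibitem[BGH17]{BGH17} B.~Bukh, V.~Guruswami and J.~H{\aa}stad. An improved bound on the fraction of correctable deletions. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
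\bibitem[CVV20]{CVV20} J.~Y. Chen, G.~Valiant and P.~Valiant. Worst-case analysis for randomly collected data. In \emph{NeurIPS}, 2020.
\bibitem[Dru13]{Dru13} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 5, 2013.
\bibitem[Fel76]{Fel76} J.~Feldman. New $K$-automorphisms and a problem of Kakutani. \emph{Israel J. Math.}, 24, 1976.
\bibitem[FFSS11]{FFSS11} D.~Figueira, S.~Figueira, S.~Schmitz and Ph.~Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. In \emph{LICS}, 2011.
\bibitem[HOT81]{HOT81} F.~Hiai, M.~Ohya and M.~Tsukada. Sufficiency, KMS condition and relative entropy in von Neumann algebras. \emph{Pacific J. Math.}, 96, 1981.
\bibitem[KdW04]{KdW04} I.~Kerenidis and R.~de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{J. Comput. Syst. Sci.}, 69, 2004.
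\bibitem[KT00]{KT00} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.
\bibitem[LQ25]{LQ25} L.~Liu and M.~Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.
\bibitem[Nay99]{Nay99} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{FOCS}, 1999.
\bibitem[QV19]{QV19} M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{COLT}, 2019. arXiv:1902.04256.
\bibitem[QV21]{QV21} M.~Qiao and G.~Valiant. Exponential weights algorithms for selective learning. In \emph{COLT}, 2021. arXiv:2106.15662.
\bibitem[Ree54]{Ree54} I.~S. Reed. A class of multiple-error-correcting codes and the decoding scheme. \emph{IRE Trans. Inf. Theory}, 4, 1954.
\bibitem[Sch96]{Sch96} L.~J. Schulman. Coding for interactive communication. \emph{IEEE Trans. Inf. Theory}, 42, 1996.
\bibitem[SZ99]{SZ99} L.~J. Schulman and D.~Zuckerman. Asymptotically good codes correcting insertions, deletions, and transpositions. \emph{IEEE Trans. Inf. Theory}, 45, 1999.
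\end{thebibliography}

\appendix
\section{Proof of the Estimate in Lemma~\ref{lem:exists}}\label{app:growth}

For $d=0$ and $d=1$, inequality~\eqref{eq:growth} follows from the formulas for $M$, since $F_0^{(R)}(1)=R+1$ and $F_1^{(R)}(1)=2^R$.

Let $d\ge2$. The value $F_k(z)$ exceeds $z$ and is nondecreasing in both $k$ and $z$. Also $F_2(z)\ge\max\{2^z,z^2\}$. Hence, for $z\ge2$, any fixed polynomial in $z$ is bounded by a fixed iterate of $F_2$. We claim that for $1\le k<d$ there is an integer constant $e_k$ such that
\[
3q\,\Phi_k(a)\le F_{k+1}^{(e_k)}(z)\qquad\text{whenever }z\ge\max\{a,w\}.
\]
For $k=1$, this holds because $\Phi_1(a)\le2^{2^{z^{2\kappa}}}$. If it holds for $k$, then iterating it gives
\begin{equation}\label{eq:iterate}
\Phi_{k+1}(a)\le F_{k+1}^{(e_k(aw)^\kappa)}(z).
\end{equation}
With $y=e_kz^{2\kappa}$, the right side is at most $F_{k+1}^{(y)}(y)=F_{k+2}(y)$. A constant number of further applications of $F_{k+2}$ absorbs the polynomial $y$ and the factor $3q$. This proves the claim.

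Now take $k=d-1$, $a=1$ and $z=w$ in~\eqref{eq:iterate}. Since $w\le F_d^{(w)}(1)$,
\[
M=\Phi_d(1)\le F_d^{(e_{d-1}w^\kappa+w)}(1).
\]
Finally, $M\ge w\ge8$ gives $\log_2(wM)\le M$, and~\eqref{eq:growth} follows. \qed

\end{document}
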